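# A SHORT PROOF OF THE CONVERGENCE OF SAMPLE EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short proof of the weak convergence theorem of Rubin-Bleuer (2003) for one-stage designs, with observations independent of the design variables. Under her design conditions, tightness follows from either asymptotic normality of the ratio estimator or bounded inverse selection probabilities. The original proof uses both, and the theorem can fail if neither holds. The key step exchanges two subintervals of the unit interval. We also reprove the Glivenko-Cantelli property of estimators that are design-consistent at every point and every left limit.

**RÉSUMÉ.** Nous donnons une preuve courte de la tension du processus empirique d'échantillon pour des plans à un degré non informatifs. Aux conditions de Rubin-Bleuer (2003), il suffit d'ajouter l'une des deux hypothèses utilisées dans sa preuve : la normalité asymptotique, ou une borne sur les inverses des probabilités de sélection.

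## 1. INTRODUCTION

Many procedures for survey data are functionals of a weighted empirical distribution function, and their large sample theory rests on weak convergence of the associated process. Rubin-Bleuer (2003), hereafter RB, studied this process in a space that carries both the model and the design. The difficult part is tightness. RB expands a mixed fourth moment, controls the design expectations for up to four distinct units, design by design, and then applies a fluctuation inequality of Billingsley (1968).

Later work treats wider settings. Boistard, Lopuhaä and Ruiz-Gazen (2017) assume bounds on design correlations up to order four. Han and Wellner (2021), as corrected by Popov (2026) and Han (2026), bound the sample process by an unweighted one and take Donsker's theorem as given. In RB's setting one could also condition on the sample and quote the limit theorem for weighted empirical processes (Koul (1970); Shorack and Wellner (1986), Section 3.3). That moves the tightness argument into the quoted theorem.

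In this paper we bound the oscillation of the process directly by its one-dimensional tail probabilities. The bound holds for arbitrary weights independent of the observations. Its proof is an exchange of two intervals followed by a union bound. Tightness then needs no chaining, martingale inequality, joint inclusion probabilities of higher order, or earlier functional limit theorem.

The ideas behind the bound come from the theory of exchangeability. Kallenberg (1973) showed that finite dimensional convergence implies weak convergence for processes with exchangeable increments. Our exchange is an elementary form of his strong stationarity property (Kallenberg (1982)), and the averaging that follows it is the device of Aldous (1978). The two are combined, through Aldous's tightness criterion, in Kallenberg (2002), Chapter 16. Related maximal inequalities for exchangeable sums are due to Pruss (1998) and Chobanyan and Salehi (2000). Our contribution is to reduce this approach to one explicit inequality with a proof of a few lines, and to apply it to survey sampling.

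The hypotheses need a comment. RB's tightness theorem lists only the design conditions $C_0$ and $C_1$ or $C_2$ recalled below. Its proof also uses asymptotic normality of the ratio estimator and a uniform bound on the inverse selection probabilities. We prove the theorem under either one of these two assumptions. With neither, the printed statement is false, and we determine exactly when the process is still tight with continuous limits.

Section 2 fixes the notation. Section 3 treats the Glivenko-Cantelli property, and Section 4 treats weak convergence. The Appendix contains counterexamples, on which no proof depends.

## 2. DESIGN-MODEL SPACE

Let $X_1,\dots,X_N$ be independent with distribution function $F$, and let $Z^N$ be the prior information, all defined on $(\Omega,\Im,P)$. A design gives probability $p_{dN}(s,Z^N)$ to each sample $s$ in a finite set $S_N$.

**Definition 2.1. Product space.** As in Rubin-Bleuer and Schiopu-Kratina (2005), we equip $S_N\times\Omega$ with the measure
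$$P_{d,m}(\{s\}\times A)=\int_A p_{dN}(s,Z^N)\,dP .$$
Design, model and joint expectations are written $E_d$, $E_m$ and $E_{d,m}$.

We consider the one-stage designs of RB, with expected sample size $n$.

- For simple random sampling without replacement (SRSWOR), Poisson sampling and fixed size $\pi$ps sampling, put $w_j=1/\pi_j$ and $\delta_j=w_jI_j$. Here $I_j$ is the selection indicator of unit $j$ and $\pi_j=E_dI_j>0$.
- For pps sampling, make $n$ independent draws with probabilities $p_j>0$ proportional to the sizes $Z_j$. Put $w_j=1/(np_j)$ and $\delta_j=w_jJ_j$, where $J_j$ counts the draws of unit $j$.

In each case $E_d\delta_j=1$. Write
$$\hat N=\sum_j\delta_j,\qquad \kappa_N=\frac1N\sum_j w_j,\qquad M_N=\max_j w_j .$$
We use only the following parts of RB's conditions.

$C_0$: $\ n/N\to f$, with $0<f<\infty$.

$C_1$: $\ E_mM_N=O(1)$, for pps designs.

$C_2$: $\ E_m\kappa_N=O(1)$, for the other three designs.

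Since $\kappa_N\le M_N$, both $C_1$ and $C_2$ give $E_m\kappa_N=O(1)$.

**Lemma 2.1.** Assume $C_0$, and $C_1$ or $C_2$. Then
$$E_d\delta_j^2\le 1+w_j,\qquad E_d\delta_j^4\le(1+2w_j)^3, \tag{2.1}$$
and $P_{d,m}(\hat N\ge cN)\to1$ for some $c>0$. For SRSWOR, Poisson and pps designs, $E_{d,m}(\hat N/N-1)^2=O(1/N)$.

**Proof:** Without replacement, $E_d\delta_j^k=w_j^{k-1}$. For pps, $J_j$ is binomial with mean $\lambda=1/w_j$, so $E_dJ_j^2\le\lambda^2+\lambda$ and $E_dJ_j^4\le\lambda^4+6\lambda^3+7\lambda^2+\lambda$. This gives (2.1).

For $\pi$ps, $\hat N\ge n$, and for SRSWOR, $\hat N=N$. For Poisson and pps, $\hat N$ is a sum of design-independent terms, with design mean $N$ and design variance at most $N\kappa_N$. •

**Definition 2.2. Empirical and Sample Empirical Distribution Functions.** Set
$$F_N(t)=\frac1N\sum_j I(X_j\le t),\qquad \hat F_N(t)=\frac1{\hat N}\sum_j\delta_j I(X_j\le t),$$
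with the convention $\hat F_N=F$ when $\hat N=0$.

## 3. A GLIVENKO-CANTELLI TYPE THEOREM

In this section the design is arbitrary and may depend on the $X_j$. In place of the usual grid of quantiles we use a form of the familiar comparison between the Kolmogorov and $L^1$ distances.

**Theorem 3.1.** Suppose that, for every $t$ and almost every $\omega$, both $\hat F_N(t)-F_N(t)$ and $\hat F_N(t-)-F_N(t-)$ tend to zero in design probability. Then
$$\sup_t|\hat F_N(t)-F(t)|\to0\quad\text{in }P_{d,m}. \tag{3.1}$$

**Proof:** Let $Q(p)=\min\{t:F(t)\ge p\}$, so that $F(Q(p)-)\le p\le F(Q(p))$. Put
$$\Delta_N(x)=|\hat F_N(x)-F(x)|+|\hat F_N(x-)-F(x-)| .$$
Fix $t$. If $\hat F_N(t)<p<F(t)$, then $Q(p)\le t$. If $F(t)<p<\hat F_N(t)$, then $Q(p)>t$. In both cases monotonicity gives $\Delta_N(Q(p))\ge|p-\hat F_N(t)|$. Integrating over these $p$, we obtain
$$\tfrac12\sup_t|\hat F_N(t)-F(t)|^2\le\int_0^1\Delta_N(Q(p))\,dp . \tag{3.2}$$
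For each $x$, the hypothesis, the weak law of large numbers and bounded convergence give $E_{d,m}\Delta_N(x)\to0$. As $\Delta_N\le2$, the expectation of the right side of (3.2) tends to zero. •

**Remark 3.1.** The proof uses only that $\hat F_N$ is a distribution function, so it also covers RB's two-stage estimator. For the version restricted to $t\ge0$, replace $X_j$ by $\max(X_j,0)$.

RB's proof uses consistency at $t-$ without listing it. Convergence of $\hat F_N(t-)$ to $F(t-)$, which is all we need, follows from pointwise consistency in two cases. Take $t'<t$ and consider $\hat F_N(t-)-\hat F_N(t')\ge0$.

- If $F$ is continuous, bound it by $\hat F_N(t)-\hat F_N(t')$.
- If $N/\hat N$ is bounded in probability, as in Lemma 2.1, write it as $N/\hat N$ times a nonnegative variable with mean $F(t-)-F(t')$.

In both cases let $N\to\infty$ and then $t'\uparrow t$. In general the hypothesis cannot be dropped (Example A.3).

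## 4. TIGHTNESS OF THE SAMPLE EMPIRICAL PROCESS

Throughout this section we assume $C_0$, and $C_1$ or $C_2$. Given $Z^N$, the $X_j$ are independent and uniform on $(0,1]$. This is the model used in RB's moment calculations and in her appeal to stationary increments. By Definition 2.1 it makes $(X_1,\dots,X_N)$ independent of $(Z^N,s)$. For the failure of tightness under designs that depend on the observations, see Han (2026), Proposition 1.4.

**Definition 4.1. Sample Uniform Empirical Process.** For $0\le t\le1$,
$$\hat\alpha_N(t)=\sqrt n\,(\hat F_N(t)-t)=\sum_j a_j\,(I(X_j\le t)-t),\qquad a_j=\frac{\sqrt n\,\delta_j}{\hat N}, \tag{4.1}$$
with $a_j=0$ when $\hat N=0$.

The two further assumptions used in RB's proof are the following.

**(AN)** The ratio estimator of the mean is asymptotically normal. That is, for each step function $g$ with $\int_0^1g=0$, the variable $\sum_ja_jg(X_j)$ converges in $P_{d,m}$-law to a centred normal variable.

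**(BP)** There is a constant $M$ such that $M_N\le M$ almost surely for all large $N$.

Both hold for SRSWOR, the first by the ordinary central limit theorem.

**Theorem 4.1. Convergence of the Finite Dimensional Distributions.**

(a) Under (AN), the finite dimensional distributions of $\hat\alpha_N$ converge to those of a centred Gaussian process $B_d$.

(b) For pps designs, (AN) holds if and only if $\kappa_N$ converges in probability to a constant $\kappa$. In that case
$$E\,B_d(u)B_d(r)=f(1+\kappa)(u\wedge r-ur). \tag{4.2}$$

**Proof:** A linear combination of values of $\hat\alpha_N$ is a sum of the kind in (AN). So (a) follows from the Cramér-Wold device.

For (b), take any step function $g$ and put $y_j=g(X_j)$, $\mu=\int g$, $\nu=\int g^2$ and $\bar y=N^{-1}\sum y_j$. Given $\omega$, the estimator $\tilde y=N^{-1}\sum\delta_jy_j$ is the average of $n$ independent copies of a variable that equals $y_j/(Np_j)$ with probability $p_j$. This variable has mean $\bar y$ and is bounded by $(n/N)M_N\sup|g|=O_P(1)$. Its variance is
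$$\frac n{N^2}\sum_jw_jy_j^2-\bar y^2=f\kappa_N\nu-\mu^2+o_P(1),$$
by Chebyshev's inequality given $Z^N$. Taylor expansion of its characteristic function therefore gives
$$E_d\,e^{i\theta\sqrt n(\tilde y-\bar y)}=e^{-\theta^2(f\kappa_N\nu-\mu^2)/2}+o_P(1).$$
Multiply by $e^{i\theta\sqrt n(\bar y-\mu)}$ and take $E_m$. Since $\bar y$ is independent of $\kappa_N$, bounded convergence and the central limit theorem yield
$$E_{d,m}\,e^{i\theta\sqrt n(\tilde y-\mu)}=e^{-\theta^2f(\nu-\mu^2)/2}\;E_m\,e^{-\theta^2(f\kappa_N\nu-\mu^2)/2}+o(1). \tag{4.3}$$

Now let $\mu=0<\nu$. Then $\sum a_jy_j=(N/\hat N)\sqrt n\,\tilde y$, and $\hat N/N\to1$ in probability. By (4.3), the limit is normal exactly when the Laplace transform of $\kappa_N$ converges to that of a constant $\kappa$. The limiting variance is then $f(1+\kappa)\nu$, and polarization gives (4.2). •

**Remark 4.1.** The passage to (4.3) is the two-phase argument of Rubin-Bleuer and Schiopu-Kratina (2005). For any design, it also derives (AN) from design-based asymptotic normality with a non-random limiting variance. RB writes $\lim E_m\kappa_N$ for $\kappa$. The two agree when $\kappa_N$ is uniformly integrable, for instance under (BP), but not always (Example A.2).

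**Theorem 4.2. Tightness.** Assume either (AN) or (BP). For all $\varepsilon,\eta>0$ there are $h\in(0,1)$ and $N_0$ such that, for $N\ge N_0$ and all $u\in[0,1)$,
$$P_{d,m}\Big\{\sup_{u\le t\le(u+h)\wedge1}|\hat\alpha_N(t)-\hat\alpha_N(u)|\ge\varepsilon\Big\}\le h\eta . \tag{4.4}$$
Under (AN), $\hat\alpha_N$ converges weakly in $D[0,1]$ to $B_d$, which has a continuous version.

We deduce the theorem from the following inequality, and then prove the inequality.

**Lemma 4.1.** Let $W(t)=\sum_jb_j(I(X_j\le t)-t)$, where $b=(b_1,\dots,b_N)$ is any random vector independent of $(X_1,\dots,X_N)$. For $0<h\le\frac12$, $0\le u<1$ and $\varepsilon>0$,
$$P\Big\{\sup_{u\le t\le(u+h)\wedge1}|W(t)-W(u)|>2\varepsilon\Big\}\le\frac2h\int_0^{2h}P\{|W(t)|>\varepsilon\}\,dt . \tag{4.5}$$

**Proof of Theorem 4.2:** We claim that, for a constant $C$ and all $t$ and $\varepsilon$,
$$\limsup_N P_{d,m}\{|\hat\alpha_N(t)|>\varepsilon\}\le Ct^2/\varepsilon^4 . \tag{4.6}$$
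The variables $I(X_j\le t)-t$ are independent and centred, with second and fourth moments at most $t$. Hence
$$E(W(t)^2\mid b)\le t\sum b_j^2,\qquad E(W(t)^4\mid b)\le3t^2\Big(\sum b_j^2\Big)^2+t\sum b_j^4 . \tag{4.7}$$
Let $T_N=(\hat N/N)\hat\alpha_N$, which is $W$ with $b_j=\sqrt n\,\delta_j/N$. By Lemma 2.1, $|\hat\alpha_N|\le|T_N|/c$ with probability tending to one.

Under (AN), we use $E_{d,m}T_N(t)^2\le t(n/N)(1+E_m\kappa_N)$, from (2.1) and (4.7). By Fatou's lemma, the normal limit of $\hat\alpha_N(t)$ has variance $O(t)$, hence fourth moment $O(t^2)$. Under (BP), the same two formulas give $E_{d,m}T_N(t)^4\le(n/N)^2(3t^2+t/N)(1+2M)^3$. In either case Markov's inequality gives (4.6).

Now apply (4.5) to $\hat\alpha_N$. Its right side does not depend on $u$. By (4.6) and Fatou's lemma, its upper limit is at most $16Ch^2/(3\varepsilon^4)$, which is less than $h\eta$ for small $h$. As $\varepsilon$ is arbitrary, (4.4) follows.

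Finally, cover $[0,1]$ by at most $2/h$ consecutive intervals of length at most $h$, all but the last of length $h$. An increment over a span of at most $h$ is a sum of at most three increments measured from their left endpoints. So (4.4) implies
$$\lim_{h\to0}\limsup_NP_{d,m}\Big\{\sup_{|t-u|\le h}|\hat\alpha_N(t)-\hat\alpha_N(u)|>\varepsilon\Big\}=0\quad\text{for all }\varepsilon>0 . \tag{4.8}$$
Processes that vanish at $0$, satisfy (4.8) and have convergent finite dimensional distributions converge weakly in $D[0,1]$ to a continuous process (Billingsley (1968), Theorems 15.1 and 15.5). Theorem 4.1(a) completes the proof. •

**Proof of Lemma 4.1:** For $0\le x\le y\le1$, exchange the intervals $(x,y]$ and $(y,1]$. That is, move each $X_j$ in the first interval right by $1-y$, and each $X_j$ in the second left by $y-x$. This preserves the uniform law, so the resulting process $W'$ has the same law as $W$. Moreover,
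$$W'=W\ \text{ on }[0,x],\qquad W'(x+t)=W(x)+W(y+t)-W(y)\quad(0\le t\le1-y).$$
The choice $x=0$, $y=u$ reduces (4.5) to the case $u=0$. The choice $y=x+v$, $t=1-y$ gives, since $W(1)=0$,
$$W'(1-v)=W(x)-W(x+v). \tag{4.9}$$
With $x=0$, this shows that $|W(1-v)|$ and $|W(v)|$ have the same law.

Let $D\subset[0,h]$ be finite. For $x\in D$, let $A_x$ be the event that $x$ is the first point of $D$ at which $|W|>2\varepsilon$. Let $0<v\le h$. On $A_x$, either $|W(x+v)|>\varepsilon$ or $|W(x)-W(x+v)|>\varepsilon$. The exchange does not alter $A_x$, so (4.9) gives
$$P(A_x)\le P(A_x,\ |W(x+v)|>\varepsilon)+P(A_x,\ |W(1-v)|>\varepsilon).$$
Integrating over $v\in(0,h]$,
$$hP(A_x)\le\int_0^{2h}P(A_x,\ |W(t)|>\varepsilon)\,dt+\int_0^hP(A_x,\ |W(1-v)|>\varepsilon)\,dv .$$
The events $A_x$ are disjoint, so summing over $x$ gives
$$hP\{\max_D|W|>2\varepsilon\}\le2\int_0^{2h}P\{|W(t)|>\varepsilon\}\,dt .$$
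Let $D$ increase to a dense subset of $[0,h]$ containing $h$, and use right continuity. •

**Remark 4.2.** RB defines the process with denominator $\hat N$, but her calculations for SRSWOR, Poisson and pps designs use denominator $N$. That version is $T_N(t)+t\Gamma_N$, where $\Gamma_N=\sqrt n(\hat N/N-1)$, and it is covered as well. For these designs, Lemma 2.1 gives $\hat N/N\to1$ and $P_{d,m}(h|\Gamma_N|>\varepsilon)=O(h^2)$, so (4.4) carries over. For pps with $\kappa_N\to\kappa$ in probability, (4.3) with general $\mu$ gives a Gaussian limit with covariance
$$f(u\wedge r-ur)+f\kappa\,(u\wedge r)-ur .$$
This is the expression printed in RB. For the ratio process, which vanishes at $t=1$, the correct expression is (4.2).

The same lemma shows what remains true without (AN) or (BP).

**Theorem 4.3. Tightness under the Design Conditions Alone.** Property (4.8) holds if and only if $\max_ja_j\to0$ in $P_{d,m}$. This is always the case for pps designs under $C_0$ and $C_1$.

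**Proof:** The jumps of $\hat\alpha_N$ are almost surely the nonzero $a_j$, so the condition is necessary.

Conversely, $\sum a_j^2$ is bounded in probability by Lemma 2.1. Let $A=\{\sum a_j^2\le K,\ \max a_j\le\gamma\}$, and apply (4.5) and (4.7) with $b_j=a_jI(A)$. Summing over the intervals used for (4.8), we get
$$P_{d,m}\Big(A,\ \sup_{|t-u|\le h}|\hat\alpha_N(t)-\hat\alpha_N(u)|>6\varepsilon\Big)\le\frac4{h^2\varepsilon^4}\int_0^{2h}(3K^2t^2+K\gamma^2t)\,dt=\frac{32K^2h+8K\gamma^2}{\varepsilon^4}.$$
Taking $K$ large, and then $h$ and $\gamma$ small, gives (4.8).

Under $C_1$, (2.1) gives $E_d\sum_j(\delta_j/\sqrt N)^4\le(1+2M_N)^3/N\to0$ in probability. With Lemma 2.1 this yields $\max a_j\to0$. •

## APPENDIX

**Example A.1. $C_0$ and $C_2$ do not imply (4.4) or (4.8).** Use Poisson sampling, with $\pi_j=1/k$ for $k=\lfloor\sqrt N\rfloor$ units and $\pi_j=1/2$ for the others. Then $f=1/2$ and $\kappa_N\to3$. With probability tending to $1-e^{-1}$, one of the $k$ units is selected. Its coefficient is $a_j=k\sqrt n/\hat N$, and this quantity tends to $1/\sqrt2$ in probability. By Theorem 4.3, (4.8) fails, and hence so does (4.4).

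**Example A.2. $C_0$ and $C_1$ do not imply (4.4).** Use pps sampling with $n=N$ even. For an integer $x\ge6$, put $q=4x/(x-1)^2$. With probability $q$, let half of the sizes be $1/x$ and the others $1$. Otherwise let all sizes be $1$. Then $\kappa_N$ equals $1+1/q$ in the first case and $1$ in the second. Thus $E_m\kappa_N=2$, and also $E_mM_N<5$.

Let $x=x_N$ take each value infinitely often. Given $h\in(0,1)$, choose $x$ with $h/2\le q\le h$. Along $x_N=x$, and conditionally on the first case, Theorem 4.1 gives $\hat\alpha_N(h/2)$ a normal limit with variance at least $1/4$. Hence
$$\limsup_NP_{d,m}\{|\hat\alpha_N(h/2)|\ge1/2\}>h/7,$$
and (4.4) fails. If instead $x_N\to\infty$, then $\kappa_N\to1$ in probability although $E_m\kappa_N=2$.

**Example A.3. Pointwise design-consistency alone does not imply (3.1).** Let $F$ put mass $1/2$ uniformly on $(0,1)$ and mass $1/2$ at $1$. Let $Z^N=(X_1,\dots,X_N)$ and $k=\lfloor N^{1/5}\rfloor$. With probability tending to one, $\sup|F_N-F|\le1/k$ and each interval $((i-1)/k,i/k)$, $1\le i\le k$, contains more than $k$ observations.

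On this event, form $s_0$ from one unit in each interval and $k$ further units in the last. Select $s_0$ or the whole population, each with probability $1/2$. Off this event, select the whole population. With weights $I_j/\pi_j$, we have $\hat F_N(t)-F_N(t)\to0$ in design probability for every $t$ and $\omega$. Yet $\hat F_N(1-)=1$ whenever $s_0$ is selected, while $F(1-)=1/2$.
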